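\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}

\title{\bf Extremal occupation measures and exponentially convergent LMI relaxations for switched systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The modal hierarchy of Claeys, Daafouz and Henrion bounds the optimal cost of a polynomial switched system from below by linear matrix inequalities (LMI). A single switch can keep its error at order $d$ above a constant times $d^{-2}$. We strengthen the hierarchy by placing the modal measures on the state-costate space of the maximum principle. The new bounds are always valid, they are at least as tight at every order, and the number of moments is still linear in the number of modes. They converge \emph{exponentially} when the state constraints are inactive and the optimal extremals are normal with transversal switches. This needs neither uniqueness nor a second-order sufficient condition. Chattering arcs are covered under uniqueness and regularity assumptions. For almost all data, the rate is exponential as soon as the optimal solutions switch finitely often and the state constraints are inactive.
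\end{abstract}

\section{Introduction}

To control a switched system is to decide, at each instant, which of $m$ vector fields drives the state. Finding the cheapest switching signal is a nonconvex problem, and two families of methods address it.

Methods of the first family solve the equations of Pontryagin's maximum principle, for instance by shooting \cite{ABM}. They are very accurate, but local: the sequence of modes has to be guessed, and second-order tests such as \cite{ASZ} do not rule out a better solution elsewhere.

Methods of the second family rewrite the problem as a linear program (LP) on occupation measures \cite{Vinter}, and relax the LP into a hierarchy of LMIs \cite{LHPT}. Claeys, Daafouz and Henrion \cite{CDH} showed that one measure per mode is enough, and that the resulting lower bounds $p_d^*$ increase to the global optimum $p^*$. Their theorem gives no rate. For related control problems, Korda, Henrion and Jones \cite{KHJ} proved the rate $O(1/\log\log d)$, and Schlosser, Tacchi and Lazarev \cite{STL} obtained inverse polynomial rates under regularity assumptions; see also \cite{GM}. In static optimization the worst-case rate is now known to be $\Theta(\log^4 d/d^2)$ \cite{Bl,ZG}. No such progress can give the modal hierarchy a general rate better than $d^{-2}$, because polynomial test functions cannot resolve a switch (\S\ref{sec:switch}).

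This paper combines the two families. We treat the costate and the \emph{maximized Hamiltonian} as additional states. A polynomial in these variables is a piecewise polynomial of time, state and costate, whose pieces meet on the switching surfaces. The test functions therefore break at the right place, although the relaxation is given neither the switching times nor their number.

\subsection*{Organization of the paper}

The measure LP is built in \S\ref{sec:lp}. Its LMI relaxations and their convergence rate are the subject of \S\ref{sec:lmi}. Recovery of the solution is treated in \S\ref{sec:extract}, generic data in \S\ref{sec:generic}, and examples in \S\ref{sec:examples}.

\subsection*{Contributions}

We construct LMI bounds $\hat p_d$ such that $p_d^*\le\hat p_d\le p^*$ for every feasible polynomial instance of the problem of \cite{CDH} (Theorem~\ref{th:valid}). The main result, Theorem~\ref{th:main}, is that
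\[
p^*-\hat p_d\le e^{-\kappa d}
\]
for some $\kappa>0$ and all large $d$, under Assumption~\ref{as:reg} on the optimal extremals. Nothing is assumed about the other extremals. For almost all data the assumption holds whenever the optimal solutions are interior and switch finitely often (Theorem~\ref{th:generic}). We know of no earlier exponential rate for LMI relaxations of this problem.

The rate concerns the strengthened hierarchy, which uses about twice as many variables. The constant $\kappa$ is not explicit. No rate is claimed for active state constraints, abnormal optimal extremals or accumulating switches.

Several ideas come from elsewhere. Adding optimality conditions to a relaxation is due, in static optimization, to Nie, Demmel and Sturmfels \cite{NDS}; see also \cite{Nie}. The conversion of analytic sums of squares into polynomial ones by Taylor truncation is used by Zhao and Gan \cite{ZG}. Our propagation argument is modeled on that of Bony and H\"ormander for supports of solutions of differential equations \cite[Ch.~8]{Ho}, and the geometry near a chattering arc is that of glancing hypersurfaces \cite{Me}.

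\subsection*{Preliminaries}

Vector fields act on functions as derivations. Function germs are real analytic, and $(a,b)$ is the ideal generated by $a$ and $b$. The letters $C$ and $\kappa$ denote positive constants that may change from line to line. We use the following classical results.
\begin{itemize}
\item \emph{Nullstellensatz} \cite{GR}. If a germ vanishes on the complex zero set of an ideal of germs, one of its powers lies in the ideal.
\item \emph{Finite mapping theorem} \cite{GR}. A holomorphic map of complex analytic germs whose central fiber is a point is finite, and its image is an analytic germ.
\item \emph{Weak invariance}, in local form \cite[Ch.~4]{CLSW}. Let $S$ be locally closed, and let $F$ be upper semicontinuous on $S$ with nonempty compact convex values. Call $\xi$ a proximal normal at $\bar z\in S$ if $\xi\cdot(z-\bar z)\le C|z-\bar z|^2$ on $S$ near $\bar z$. If $\min_{v\in F(\bar z)}\xi\cdot v\le0$ for all such $\bar z$ and $\xi$, then from each point of $S$ some solution of $\dot z\in F(z)$ stays in $S$ for a positive time.
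\end{itemize}

\section{Weak linear program on extremals}\label{sec:lp}

\subsection{Problem statement}

As in \cite{CDH}, we consider the convexified switching problem
\begin{equation}\label{ocp}
\begin{array}{rl}
p^*=\inf&\displaystyle\int_0^T\sum_{j=1}^m u_j(t)\,l_j(t,x(t))\,\diff t\\
\text{s.t.}&\dot x=\sum_j u_jf_j(t,x),\quad x(0)=x_0,\quad x(T)=x_T,\\
&(t,x(t))\in K=[0,T]\times X,\quad u_j\ge0,\quad\sum_ju_j=1,
\end{array}
\end{equation}
with $T>0$ and $X\subset\R^n$. A feasible pair $(x,u)$ is a \emph{relaxed arc}. The following assumption is in force throughout.

\begin{assumption}
The $f_j$ and $l_j$ are polynomials. The set $K$ is described by $n_K$ polynomial inequalities, one of which is a ball constraint. A relaxed arc exists.
\end{assumption}

The infimum is then attained, by Filippov's theorem \cite{AS}. By \cite[Theorems 1 and 2]{CDH}, it is also the minimum of $\sum_j\langle l_j,\mu_j\rangle$ over nonnegative measures $\mu_j$ on $K$ such that
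\begin{equation}\label{modal}
\sum_j\langle\partial_tv+f_j\cdot\partial_xv,\mu_j\rangle=v(T,x_T)-v(0,x_0)
\end{equation}
for all polynomials $v$. Truncation to moments of degree at most $2d$ gives the bound $p_d^*$, and $p_d^*\uparrow p^*$ by \cite[Theorem 5]{CDH}.

Fix a polynomial $g_\partial$ that vanishes on $\partial X$, such as the product of the polynomials defining $X$. A relaxed arc is \emph{interior} if $g_\partial(x(t))\ne0$ for all $t\in[0,T]$.

\subsection{Extremal occupation measures and primal LP}

Let $z=(t,x,c,\gamma,\lambda,\psi,h)\in\R^{2n+5}$. Here $c$ is the accumulated cost, $\gamma$ the total cost, $(\lambda,\psi)$ the multiplier and $h$ the maximized Hamiltonian. Put
\begin{gather*}
H_j=\psi\cdot f_j-\lambda l_j,\qquad s_j=h-H_j,\\
V_j=\partial_t+f_j\cdot\partial_x+l_j\,\partial_c-(\partial_xH_j)\cdot\partial_\psi+(\partial_tH_j)\,\partial_h .
\end{gather*}
A direct computation gives
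\[
V_js_j=0,\qquad w_{ij}:=V_is_j=-V_js_i .
\]
Define the modal, initial and terminal sets
\begin{align*}
M_j&=\{(t,x)\in K,\ \lambda\ge0,\ s_j=0,\ s_i\ge0\ (i\ne j),\ |z|^2\le R^2\},\\
M_0&=\{t=0,\ x=x_0,\ c=0,\ \lambda^2+|\psi|^2=1,\ |z|^2\le R^2\},\\
M_T&=\{t=T,\ x=x_T,\ c=\gamma,\ |z|^2\le R^2\}.
\end{align*}
Mode $j\in\{1,\dots,m\}$ is \emph{active} at $z$ if $z\in M_j$. We call these data the \emph{extremal system}.

Arcs that are not interior are handled by a second system, the \emph{contact system}. Its variables are $z=(t,x,c,\gamma,\vartheta)$, its fields are $V_j=\partial_t+f_j\cdot\partial_x+l_j\partial_c$, and
\[
M_j=\{(t,x)\in K,\ 0\le\vartheta\le T,\ g_\partial(x)^2\le G^2(t-\vartheta)^2,\ |z|^2\le R^2\},
\]
where $G$ bounds every $|f_j\cdot\nabla g_\partial|$ on $K$. Its sets $M_0$ and $M_T$ are as above, without the equation on $(\lambda,\psi)$.

\begin{definition}[Trajectory, extremal]
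A trajectory of either system is a Lipschitz curve with $z(0)\in M_0$, $z(T)\in M_T$ and, almost everywhere,
\[
\dot z\in F(z):=\operatorname{conv}\{V_j(z):j\text{ active at }z\}.
\]
A trajectory of the extremal system is an extremal. It is normal if $\lambda>0$, and optimal if $\gamma=p^*$.
\end{definition}

Gronwall's lemma bounds all these curves in terms of the data, even when the ball constraints are omitted. We take $R$ larger than this bound.

\begin{lemma}\label{lem:lift}
Every trajectory projects to a relaxed arc of cost $\gamma$, which is not interior in the case of the contact system. At least one of the two systems has a trajectory with $\gamma=p^*$.
\end{lemma}

\begin{proof}
The first claim follows by measurable selection of the weights $u_j$, and from $g_\partial(x(\vartheta))=0$ in the contact system.

Take an optimal relaxed arc. If $g_\partial(x(\vartheta))=0$ for some $\vartheta$, the arc lifts to the contact system. Otherwise the maximum principle \cite{AS} gives $(\lambda,\psi)\ne0$ with $\lambda\ge0$, $\dot\psi=-\sum u_j\partial_xH_j$ and $u_js_j=0$, where $h=\max_jH_j$. We normalize the multiplier at $t=0$. Each $s_j$ is nonnegative and Lipschitz in time, so $u_j\dot s_j=0$ almost everywhere. Summing over $j$ gives $\dot h=\sum u_j\partial_tH_j$.
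\end{proof}

For each system, consider the LP on nonnegative measures $\mu_j$ supported on $M_j$, $j\in\{0,1,\dots,m,T\}$:
\begin{equation}\label{lp}
\begin{array}{rl}
\inf&\langle\gamma,\mu_T\rangle\\
\text{s.t.}&\langle1,\mu_0\rangle=1,\\
&\sum_{j=1}^m\langle V_jv,\mu_j\rangle=\langle v,\mu_T\rangle-\langle v,\mu_0\rangle\quad\forall v\in\R[z].
\end{array}
\end{equation}
A trajectory with weights $u_j$ gives a feasible point of cost $\gamma$, namely $\mu_0=\delta_{z(0)}$, $\mu_T=\delta_{z(T)}$ and $\mu_j=\int_0^Tu_j(t)\delta_{z(t)}\diff t$.

\subsection{Regular extremals}

The next definition gathers the usual junction conditions of bang-bang and singular control; compare \cite{ASZ,ABM}. As in \cite{CDH}, chattering means that several modes are mixed over an interval.

\begin{definition}[Regular extremal]
An extremal is regular if times $0=\tau_0<\dots<\tau_{r+1}=T$ divide it into arcs of two kinds:
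\begin{itemize}
\item bang arcs, where a single mode is active on the open interval;
\item chattering arcs, where on the closed interval exactly two modes $i,j$ are active and $V_iw_{ij}>0>V_jw_{ij}$.
\end{itemize}
In addition, only one mode is active at $t=0$, and only one at $t=T$. Each junction either joins a bang arc and a chattering arc, or is a transversal switch: bang arcs of modes $i\ne j$ meet, no third mode is active, and $w_{ij}\ne0$.
\end{definition}

The arc on $[\tau_\nu,\tau_{\nu+1}]$ is an orbit of an analytic field $W_\nu$ on a manifold $\Sigma_\nu$. For a bang arc, $\Sigma_\nu=\{s_j=0\}$ and $W_\nu=V_j$. For a chattering arc, write $w=w_{ij}$. Differentiating $s_j-s_i=0$ twice gives
\[
\Sigma_\nu=\{s_i=s_j=w=0\},\qquad W_\nu=\frac{(V_iw)V_j-(V_jw)V_i}{V_iw-V_jw}.
\]
Thus the inequalities in the definition say that the generalized Legendre--Clebsch condition is strict and that both weights are positive.

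The \emph{shooting equations} of a regular extremal have as unknowns the initial point and $\tau_1,\dots,\tau_r$. One follows $W_0,\dots,W_r$ in turn. The point reached at time $\tau_\nu$ must lie in $\Sigma_\nu$ for $0\le\nu\le r$, and the two endpoints must satisfy the equations of $M_0$ and $M_T$. These equations are analytic, so their complex solutions near the given one are well defined.

\begin{assumption}\label{as:reg}
All optimal relaxed arcs are interior, and all optimal extremals are normal and regular. Moreover, one of the following holds:
\begin{itemize}
\item[(a)] no optimal extremal has a chattering arc;
\item[(b)] the optimal extremal is unique and has one chattering arc;
\item[(c)] the optimal extremal is unique and is an isolated complex solution of its shooting equations.
\end{itemize}
\end{assumption}

Case (a) allows a continuum of optimal solutions. Case (c) allows any number of chattering arcs, and its isolation condition holds when the shooting equations have an injective Jacobian.

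\begin{remark}
Under this assumption, a switch between two bang arcs of an optimal solution prevents the dual of the modal LP from having a $\mathcal C^2$ maximizer $v$. Indeed, $(\lambda,\psi,h)=(1,\partial_xv,-\partial_tv)$ would define, up to scaling, an optimal extremal along which $s_j=l_j-\partial_tv-f_j\cdot\partial_xv$. This nonnegative function has zero gradient at its interior zeros, which contradicts $w_{ij}\ne0$.
\end{remark}

In the variables $z$, by contrast, first integrals extend analytically through the junctions.

\begin{lemma}\label{lem:integrals}
(i) At a transversal switch, every germ on $\{s_i=s_j=0\}$ has an extension $\tilde a$ with $V_i\tilde a\in(s_i)$ and $V_j\tilde a\in(s_j)$.

(ii) At a point of a closed chattering arc, $\Sigma=\{s_i=s_j=w=0\}$ is a manifold of codimension three. For $\iota\in\{i,j\}$, let $P_\iota$ be the union of the local orbits of $V_\iota$ through $\Sigma$. There is a germ $E\in(s_i,s_j,w)$ such that $(s_\iota,E)$ is the ideal of the manifold $P_\iota$. Every first integral $a$ of $W_\nu$ on $\Sigma$ has an extension $\tilde a$ with $V_\iota\tilde a\in(s_\iota,E)$ for both values of $\iota$.
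\end{lemma}

\begin{proof}
(i) Project along $V_i$ onto $\{s_j=0\}$, then along $V_j$ onto $\{s_i=0\}$, and evaluate the germ. On $\{s_i=0\}$ only the first projection moves the point, and on $\{s_j=0\}$ only the second does.

(ii) Since $\partial_hs_i=\partial_hs_j=1$, dependence of $\diff s_i$ and $\diff s_j$ would make them equal. Then $V_i=V_j$ at the point, contrary to $V_iw\ne V_jw$. Moreover $V_i$ annihilates both differentials there, but not $\diff w$. So there are local coordinates $(s_i,s_j,w,\xi)$, and $(w,\xi)$ are coordinates on each $P_\iota$.

On $P_i$ we have $s_i=0$ and $V_is_j=w$, hence $s_j=w^2D_i(w,\xi)$ with $D_i=1/(2V_iw)>0$ on $\Sigma$. Likewise $s_j=0$ and $s_i=w^2D_j(w,\xi)$ on $P_j$, with $D_j>0$. Take
\[
E=w^2-s_j/D_i-s_i/D_j .
\]
Extend $a$ to a first integral $a_\iota(w,\xi)$ of $V_\iota$ on $P_\iota$. At $w=0$ we have $a_i=a_j=a$ and
\[
\partial_w(a_i-a_j)=\Big(\frac{V_j\xi}{V_jw}-\frac{V_i\xi}{V_iw}\Big)\cdot\partial_\xi a=0,
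\]
because the vector in parentheses is proportional to $W_\nu\xi$. Hence $a_i-a_j=w^2b(w,\xi)$. The germ $\tilde a=a_j+b\,s_j/D_i$ equals $a_i$ on $P_i$ and $a_j$ on $P_j$.
\end{proof}

\section{LMI relaxations}\label{sec:lmi}

\subsection{Moment LMI hierarchy}

Let $2d$ be at least the degree of all the polynomials defining the two systems. The relaxation of order $d$ of \eqref{lp} replaces each $\mu_j$ with a linear functional $L_j$ on polynomials of degree at most $2d$, subject to
\begin{equation}\label{psd}
L_j(gb^2)\ge0\quad\text{whenever }\deg(gb^2)\le2d .
\end{equation}
Here $g$ is $1$ or a polynomial defining $M_j$, and an equation counts as two inequalities. These are the usual moment and localizing LMIs. Before $L_0$ or $L_T$ is applied, the variables $t,x,c$ are eliminated with the linear equations of $M_0$ or $M_T$. The constraint in \eqref{lp} is kept for every $v$ for which all its terms are defined.

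Let $\hat p_d$ be the smaller of the values of the relaxations of the two systems, an infeasible one having value $+\infty$.

\begin{theorem}\label{th:valid}
The bounds satisfy $p_d^*\le\hat p_d\le\hat p_{d+1}\le p^*$. In particular, $\hat p_d\to p^*$.
\end{theorem}

\begin{proof}
The last inequality follows from Lemma~\ref{lem:lift}, and the middle one by truncation. For the first, restrict feasible $L_1,\dots,L_m$ to polynomials in $(t,x)$. The restrictions satisfy the LMIs of $K$ and the truncated equations \eqref{modal}. The test function $v=c$ gives $\sum_jL_j(l_j)=L_T(\gamma)$.
\end{proof}

To obtain the rate, we study the analytic germs on which the $L_j$ are exponentially small. These germs form a radical ideal (\S\ref{sec:null}) and are transported along trajectories (\S\ref{sec:prop}). They include the equations of the chattering arcs (\S\ref{sec:chat}). From these facts we deduce that $\gamma-p^*$ is such a germ at the end of every optimal extremal (\S\ref{sec:main}).

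\subsection{Null germs}\label{sec:null}

This subsection and the next apply to both systems. An \emph{admissible sequence} consists of feasible points of orders $d_k$, indexed by an infinite set of integers $k$, with $d_k/k\to\infty$. A real sequence is \emph{small} if it is $O(e^{-\kappa k})$ for some $\kappa>0$. The symbols $\approx$ and $\lesssim$ denote $=$ and $\le$ up to a small term.

\begin{lemma}\label{lem:reduce}
Let $\mathrm{err}$ be a real function on a family of feasible points. Suppose that $\mathrm{err}\lesssim0$ along every admissible sequence in the family. Then, for some $\kappa>0$, we have $\mathrm{err}\le e^{-\kappa d}$ at all members of large enough order $d$.
\end{lemma}

\begin{proof}
Otherwise, for each $i\ge1$, there are members of arbitrarily large order $d\ge i$ with $\mathrm{err}>e^{-d/i^2}$. Choose one for each $i$ so that $k=\lceil d/i\rceil$ increases with $i$. Then $d/k\ge i/2$ and $\mathrm{err}>e^{-k/i}$, a contradiction.
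\end{proof}

From now on we fix an admissible sequence and omit its index. Let $N$ be the number of variables and $B=[-2R,2R]^N$. The test functions $1$ and $t$ bound all the masses $L_j(1)$.

Let $\mathsf T_\alpha$ be a product of Chebyshev polynomials in the coordinates of $z/(2R)$. Then $1\pm\mathsf T_\alpha$ is a sum of terms $b^2$ and $(R^2-|z|^2)b^2$ of degree at most $2|\alpha|$. This standard fact follows from $1-\mathsf T_i(s)^2=(1-s^2)\mathsf U_{i-1}(s)^2$, telescoping over the coordinates, and $2(1\pm\mathsf T)=(1\pm\mathsf T)^2+1-\mathsf T^2$. Hence $|L_j(\mathsf T_\alpha)|\le L_j(1)$ for $|\alpha|\le d_k$. The Chebyshev coefficients of a polynomial $b$ are at most $2^N\sup_B|b|$, so
\begin{equation}\label{norm}
|L_j(b)|\le k^C\sup_B|b|
\end{equation}
when $\deg b\le\min(d_k,k^2)$. By the Hahn--Banach theorem, we extend $L_j$ from this space to $\mathcal C(B)$ with the same bound. On polynomials of degree $O(k)$, the extension agrees with the original functional for large $k$.

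A sequence of smooth real functions is \emph{small near a point} if, on some neighborhood, each derivative of order $\ge0$ is uniformly small. It is \emph{tame near a point} if each such derivative is polynomially bounded in $k$ on some neighborhood, and the functions extend holomorphically to a fixed complex neighborhood with modulus at most $e^{Ck}$.

A \emph{test sequence} is a sequence of smooth functions on $B$ that is tame plus small near each point. Test sequences form an algebra that is stable under the $V_j$. If a test sequence is small outside a compact set, we tacitly multiply it by a fixed bump function equal to one near that set. It can then be multiplied by functions that are defined only near the set.

Our cutoffs are built from
\[
\theta_k(s)=\int_{-1}^s(1-y^2)^k\diff y\Big/\int_{-1}^1(1-y^2)^k\diff y .
\]
Let $\beta$ be analytic with $|\beta|<1$. Then $\theta_k(\beta)$ is small where $\beta<0$, and $\theta_k(\beta)\approx1$ where $\beta>0$. By the Markov--Luk\'acs theorem, a polynomial that is nonnegative on $[-1,1]$ has the form $b_1^2+(1-s^2)b_2^2$. Suppose that its degree is $O(k)$ and that it is polynomially bounded there. Then its composition with $\beta$ is a sum of two tame squares, by the inequalities of Markov and Bernstein. This applies to $\theta_k$ and $\theta_k'$. The \emph{cutoff} of the ball $|z-\bar z|<\rho$ is $\theta_k(\epsilon(\rho^2-|z-\bar z|^2))$, with $\epsilon>0$ small and fixed.

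\begin{definition}[Null germ]
Let $j\in\{0,1,\dots,m,T\}$. A germ $a$ at $\bar z$ is $j$-null if there is an open neighborhood $U$ of $\bar z$ such that $L_j(\phi a)\approx0$ for every test sequence $\phi$ supported in a compact subset of $U$. It is null if it is $j$-null for $j=1,\dots,m$.
\end{definition}

The $j$-null germs form an ideal, and each remains $j$-null at nearby points. We write $\phi\succeq_j0$ near a point if $\phi$ is there the sum of a small sequence and finitely many terms $gb^2$ and $ab$, where $b$ is tame, $g$ is as in \eqref{psd}, and $a$ is $j$-null. A strictly positive germ is a square, so it satisfies this condition.

\begin{lemma}\label{lem:calc}
Let $\phi$ be a test sequence.
\begin{itemize}
\item[(i)] $\sum_{j=1}^mL_j(V_j\phi)\approx L_T(\phi)-L_0(\phi)$.
\item[(ii)] If $\phi\succeq_j0$ near every point of $B$, then $L_j(\phi)\gtrsim0$.
\item[(iii)] The equations of $M_j$ are $j$-null, and $1$ is $j$-null outside $M_j$.
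\item[(iv)] Let $\pi$ be a sum of tame squares with $\pi\approx1$ near $\bar z$, small outside a compact set near which $a$ is analytic. If $L_j(\pi a^2)\lesssim0$, then $a$ is $j$-null at $\bar z$. In particular, the ideal of $j$-null germs is radical.
\end{itemize}
\end{lemma}

\begin{proof}
Cover $B$ by finitely many open balls $U_\nu$. Take them so small that, on the doubled balls $2U_\nu$, the local representation of $\phi$ holds and the definition of nullity applies. By Cauchy's estimates we may also assume that each tame sequence involved is within $O(e^{-k})$, in $\mathcal C^1(2U_\nu)$, of its Taylor polynomial of degree $C_1k$.

For (i), let $\phi_\nu$ be the Taylor polynomial of the tame part of $\phi$. For (ii), let $\phi_\nu$ be the sum of the terms $gb^2$, with each $b$ replaced by its Taylor polynomial. In both cases $\|\phi_\nu\|_{\mathcal C^1(B)}\le e^{C_2k}$.

Partition $\bigcup U_\nu$ into Borel sets $U'_\nu\subset U_\nu$, let $\rho$ exceed its diameter, and put
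\[
\pi_\nu(z)=c_k\int_{U'_\nu}\big(1-|z-y|^2/\rho^2\big)^{2C_3k}\diff y .
\]
Here $C_3$ is an integer, and $c_k=O(k^{N/2})$ gives the kernel unit mass on the ball of radius $\rho$. Each $\pi_\nu$ is a polynomial sum of squares of degree $O(k)$ and is small outside $\overline{U_\nu}$. Also $\sum\pi_\nu\approx1$ on $B$. For large $C_3$, both $\pi_\nu$ and its gradient are $O(e^{-(C_2+1)k})$ on $B\setminus2U_\nu$.

In (i), the polynomial $\sum\pi_\nu\phi_\nu$ has degree $O(k)$ and differs from $\phi$ by a small amount in $\mathcal C^1(B)$. The constraint in \eqref{lp} and the bound \eqref{norm} give the claim. In (ii), the difference is a sum of terms $(\pi_\nu b)a$ with $a$ $j$-null, up to a uniformly small error. Since $L_j(\pi_\nu\phi_\nu)\ge0$ by \eqref{psd}, the claim follows.

Statement (iii) follows from (ii). Indeed $4b=(b+1)^2-(b-1)^2$, and $-1=g\,((-g)^{-1/2})^2$ where $g<0$.

For (iv), put $y_k=L_j(\pi a\phi)$ and choose $C$ with $|y_k|+|L_j(\pi\phi^2)|\le k^C$. By (ii),
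\[
0\lesssim L_j\big(\pi(a-k^{-C}y_k\phi)^2\big)\lesssim-k^{-C}y_k^2 ,
\]
so $y_k$ is small. If $\phi$ is supported near $\bar z$, then $y_k\approx L_j(a\phi)$. Finally, taking for $\pi$ the cutoff of a small ball shows that $a$ is $j$-null whenever $a^2$ is.
\end{proof}

\subsection{Propagation along trajectories}\label{sec:prop}

A finite tuple $a$ of analytic functions on an open set is \emph{invariant} if, at each point and for $j=1,\dots,m$, the components of $V_ja$ lie in the ideal generated by $a$ and the $j$-null germs. A tuple is null when all its components are. Let $S(a)$ be the set of points where $a$ is not null. It is locally closed, and
\[
S(a)\subset S(1)\subset M_1\cup\dots\cup M_m .
\]

\begin{lemma}\label{lem:barrier}
Let $a$ be invariant near $\bar z$, where $|\bar z|\le R$. Let $\beta$ be a polynomial with $\beta(\bar z)=0$ and $\beta<0$ on $S(a)\setminus\{\bar z\}$ near $\bar z$. Suppose that $V_j\beta(\bar z)<0$ for all active $j$, and that $a$ is $0$-null at $\bar z$. Then $a$ is null and $T$-null at $\bar z$. The same holds with $V_j\beta(\bar z)>0$ and with $0$ and $T$ exchanged.
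\end{lemma}

\begin{proof}
Take a small closed ball $U$ around $\bar z$ on which the hypotheses persist, $|\beta|<1/2$, and no further mode is active. Let $\chi$ be its cutoff. Choose $0<\delta<1/2$ with $\beta+\delta<0$ on $S(a)\cap\partial U$.

By invariance, $V_j|a|^2$ is a quadratic form in $a$ with analytic coefficients, plus a $j$-null germ. So for large $C$, Cholesky factorization shows that $A=e^{-Ct}|a|^2$ satisfies $-V_jA-A\succeq_j0$. For $\phi=\chi\,\theta_k(\beta+\delta)A$ we get
\[
-V_j\phi-\phi=\chi\theta_k\,(-V_jA-A)+\chi\theta_k'\,(-V_j\beta)A-(V_j\chi)\theta_kA\ \succeq_j0
\]
near every point. To handle the last term, note that $V_j\chi$ is small off $\partial U$, and that near a point of $\partial U$ either $\theta_k(\beta+\delta)$ is small or $a$ is null. Lemma~\ref{lem:calc}(i) and (ii) give
\[
L_T(\phi)+\sum_{j=1}^mL_j(\phi)\lesssim L_0(\phi)\approx0 .
\]
The contribution of each component of $a$ to each term on the left is $\gtrsim0$, so all these contributions are small. Lemma~\ref{lem:calc}(iv) concludes. For the second statement, reverse time.
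\end{proof}

\begin{proposition}\label{prop:prop}
Let $a$ be invariant.
\begin{itemize}
\item[(i)] At a point with $t=0$, $a$ is null if and only if it is $0$-null. At a point with $t=T$, it is null if and only if it is $T$-null.
\item[(ii)] Every point of $S(1)$ lies on a trajectory.
\item[(iii)] If a trajectory $z(\cdot)$ meets no other trajectory, then nullity of $a$ at $z(t)$ is locally independent of $t$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) At $t=0$, apply Lemma~\ref{lem:barrier} with $\beta=-t-|z-\bar z|^2$ for one implication, and its second statement with $\beta=t$ for the other. The case $t=T$ is symmetric.

Next let $\xi$ be a proximal normal to $S(a)$ at a point $\bar z$ with $t<T$. Then $a$ is $T$-null at $\bar z$. Lemma~\ref{lem:barrier}, with $\beta=\xi\cdot(z-\bar z)-C|z-\bar z|^2$ and $C$ large, shows that $\xi\cdot V_j(\bar z)\le0$ for some active $j$. By weak invariance, a solution of $\dot z\in F(z)$ runs forward in $S(a)$ from each of its points with $t<T$. In the same way, one runs backward from each of its points with $t>0$.

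(ii) The set $S(1)$ is compact, so these solutions extend to $[0,T]$. Their endpoints lie in $M_0$ and $M_T$, by (i) and Lemma~\ref{lem:calc}(iii).

(iii) A solution in $S(a)$ through $z(t)$ extends within $S(1)$ to a trajectory, so it is a piece of $z(\cdot)$. Hence $\{t:z(t)\in S(a)\}$ is both open and closed in the set of times where $a$ is defined.
\end{proof}

\subsection{Chattering arcs}\label{sec:chat}

Extremals merge on a chattering arc, so its equations cannot be transported from earlier times. We use instead a function that increases so fast off $\Sigma_\nu$ that no extremal can stay close to the arc without lying on $\Sigma_\nu$.

\begin{lemma}\label{lem:chat}
Suppose that the optimal extremal $z(\cdot)$ is unique and regular. If $\bar t$ is interior to a chattering arc of modes $i,j$, then $s_i$, $s_j$ and $w=w_{ij}$ are null at $z(\bar t)$.
\end{lemma}

\begin{proof}
\emph{Two inequalities.} Put
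\[
\omega=(s_j-s_i)w,\qquad\sigma=s_i+s_j,\qquad Q=w^2+\sigma .
\]
After scaling $s_i,s_j,w$ by a common positive constant, $|\omega|<1$ on $B$. Modulo $s_i$ we have $\sigma=s_j$, $\omega=\sigma w$ and $V_i\omega=w^2+\sigma V_iw$. Modulo $s_j$ we have $\sigma=s_i$, $\omega=-\sigma w$ and $V_j\omega=w^2-\sigma V_jw$. So for some $\alpha>0$, near the arc,
\begin{equation}\label{lyap}
V_\iota\omega-\alpha Q\succeq_\iota0,\qquad\iota\in\{i,j\}.
\end{equation}
We also have the identity
\[
(1+\sigma^2w^2)Q\pm2\sigma w=\sigma(1\pm w)^2+w^2\big(\sigma(1-\sigma)^2+\sigma^2+(1-\sigma)^2\big)+\sigma^2w^4 .
\]
Substituting $(w/\varrho,\sigma/\varrho^2)$ for $(w,\sigma)$ gives
\begin{equation}\label{interp}
\varrho Q+\varrho^{-5}\omega^2Q\pm2\omega\succeq_\iota0
\end{equation}
for any $\varrho>0$ such that $\varrho$ and $1/\varrho$ are polynomially bounded in $k$.

\emph{Weights.} Choose $\rho>0$ with $[\bar t-3\rho,\bar t+3\rho]$ inside the arc. Fix $\epsilon_0>0$ so small that the three arguments containing it below lie in $(-1/2,1/2)$ near $B$. For $1\le\ell\le k$, let
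\[
\eta(t)=\theta_\ell\big(\epsilon_0(\rho^2/4-(t-\bar t)^2)\big).
\]
Integration over $[s-1/(4\ell),s]$ shows that $\theta_\ell'\le C\ell\theta_\ell$ on $[-1/2,1/2]$. Hence, for some $C_0$, both polynomials $C_0\ell\eta\pm\eta'$ are sums of tame squares. Moreover $\eta\le k^Ce^{-\kappa_0\ell}$ where $|t-\bar t|\ge\rho$, for some $\kappa_0>0$.

Let $0<\varepsilon<1$. By Proposition~\ref{prop:prop}(ii), $S(1)\cap\{\gamma=p^*\}$ lies on $z(\cdot)$. By compactness there is $0<\delta<1$ with the following property. At every point of $S(1)$ with $|t-\bar t|\le3\rho$ and $|\gamma-p^*|\le2\delta$, inequality \eqref{lyap} holds, no mode other than $i,j$ is active, and $|\omega|<\varepsilon/2$. Set
\[
\pi=\theta_k\big(\epsilon_0(4\rho^2-(t-\bar t)^2)\big)\,\theta_k\big(\epsilon_0(\delta^2-(\gamma-p^*)^2)\big),
\]
and let $L=L_i+L_j$ and $I_q=L(\pi\eta\,\omega^{2q}Q)$ for $0\le q\le\ell$.

The small errors below are bounded by a single $e^{-\kappa k}$, for large $k$ and all $q\le\ell\le k$. To see this, apply Lemma~\ref{lem:calc} with the worst pair $(q,\ell)$ for each $k$. The constant $\kappa$ depends on $\varepsilon$, while $\alpha$, $C_0$ and $\kappa_0$ do not.

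\emph{Recursion.} In the two quantities below we may insert the factor $\theta_k(\varepsilon^2/4-\omega^2)$. Indeed, near each point either this factor is $\approx1$, or $\pi$ is small, or $1$ is null. The factor is uniformly small where $|\omega|\ge\varepsilon$, and $\partial_t\pi$ is small where $|t-\bar t|\le\rho$. So \eqref{norm} yields
\[
|I_\ell|\lesssim k^C\varepsilon^{2\ell},\qquad|L((\partial_t\pi)\eta\,\omega^{2q+1})|\lesssim k^C\varepsilon^{2q}e^{-\kappa_0\ell}.
\]
Apply Lemma~\ref{lem:calc}(i) to $\pi\eta\,\omega^{2q+1}$ with $q<\ell$. The boundary terms and the other modes contribute small amounts, and $V_\iota\pi=\partial_t\pi$. By \eqref{lyap} and then \eqref{interp},
\begin{align*}
\alpha(2q+1)I_q&\lesssim-L(\pi\eta'\omega^{2q+1})+k^C\varepsilon^{2q}e^{-\kappa_0\ell}\\
&\lesssim\tfrac12C_0\ell\,(\varrho I_q+\varrho^{-5}I_{q+1})+k^C\varepsilon^{2q}e^{-\kappa_0\ell}.
\end{align*}
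The second step multiplies the two versions of \eqref{interp} by $\pi\omega^{2q}(C_0\ell\eta\pm\eta')$ and adds them. With $C_1=C_0/\alpha$ and $\varrho=(2q+1)/(C_1\ell)$, we obtain
\[
I_q\le\Big(\frac{C_1\ell}{2q+1}\Big)^6I_{q+1}+k^C\varepsilon^{2q}e^{-\kappa_0\ell}+e^{-\kappa k}.
\]
The product of the first $q$ factors is at most $((C_1\ell)^q/q!)^6$. Iterating, and using $y^q/q!\le e^y$, gives
\[
I_0\le k^C\Big(e^{(6C_1\varepsilon^{1/3}-\kappa_0)\ell}+(eC_1\varepsilon^{1/3})^{6\ell}+e^{6C_1\ell-\kappa k}\Big).
\]
First fix $\varepsilon$ so that the first two terms decay exponentially in $\ell$. Then take $\ell=\lfloor\kappa'k\rfloor$ with $0<\kappa'<\min(1,\kappa/(6C_1))$. We get $I_0\lesssim0$, and $\pi\eta\approx1$ near $z(\bar t)$.

The four terms $L_\iota(\pi\eta w^2)$ and $L_\iota(\pi\eta\sigma)$ that make up $I_0$ are $\gtrsim0$, so they are small. Since $C\sigma-\sigma^2\succeq_\iota0$ for large $C$, Lemma~\ref{lem:calc}(iv) shows that $w$ and $\sigma$ are $\iota$-null at $z(\bar t)$. So is $s_\iota$, and the other modes are inactive there.
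\end{proof}

\subsection{Exponential convergence}\label{sec:main}

\begin{theorem}\label{th:main}
Under Assumption~\ref{as:reg}, there is $\kappa>0$ such that
\[
0\le p^*-\hat p_d\le e^{-\kappa d}\qquad\text{for all large }d .
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{th:valid} and Lemma~\ref{lem:reduce}, it suffices to show $L_T(\gamma-p^*)\gtrsim0$ along any admissible sequence of either system. By Lemma~\ref{lem:calc}(ii), we only need $\gamma-p^*\succeq_T0$ near each point of $B$.

This is clear where $1$ is $T$-null. Any other point is the endpoint of a trajectory, by Proposition~\ref{prop:prop}, so $\gamma\ge p^*$ there. If $\gamma>p^*$, then $\gamma-p^*$ is locally a square. This settles the contact system, since optimal arcs are interior. It remains to prove that
\begin{equation}\label{goal}
\gamma-p^*\text{ is $T$-null at the endpoint of each optimal extremal }z(\cdot).
\end{equation}

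The extremal $z(\cdot)$ meets no other. Indeed, any extremal that meets it has the same $\gamma$ and is therefore optimal, which settles cases (b) and (c). In case (a), both extremals follow $V_j$ where only $j$ is active. Where two modes are active, both switch in the direction fixed by the sign of $w_{ij}$. So they coincide, and Proposition~\ref{prop:prop}(iii) applies to $z(\cdot)$.

Let $Y_\nu$ be the germ, at the $\nu$-th arc, of the manifold of orbits of $W_\nu$ in $\Sigma_\nu$. We use the same symbols for real manifolds and their complexifications. Let $\cZ_\nu$ be the complex germ of solutions $(z(0),\tau_1,\dots,\tau_\nu)$ of the shooting equations imposed up to time $\tau_\nu$. The map $\Phi_\nu:\cZ_\nu\to Y_\nu$ assigns to a solution the orbit on which it continues.

At a transversal switch, both $Y_{\nu-1}$ and $Y_\nu$ are identified with $\{s_i=s_j=0\}$. The implicit function theorem determines $\tau_\nu$ and identifies $\Phi_\nu$ with $\Phi_{\nu-1}$.

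At a junction between a bang arc of mode $i$ and a chattering arc, denote the two orbit spaces by $Y^b$ and $Y^c$. Since $V_iw\ne0$, we identify $Y^b$ with $\{s_i=w=0\}$. It contains the manifold $\Sigma$ of the chattering arc as a hypersurface. Let $\mathrm{pr}:\Sigma\to Y^c$ be the projection along the orbits.

\emph{Step 1: each $\Phi_\nu$ is finite.} In case (a) it is an embedding. In case (c), a point of the central fiber can be continued along $z(\cdot)$ to a solution of all the shooting equations. So this fiber is a point.

In case (b), leaving the chattering arc adds the free exit time to both source and target, which preserves finiteness. Only the entry has to be examined. There the central fiber consists of the times $\tau$ for which backward integration, started from the chattering orbit at time $\tau$, ends at a solution of the equations of $M_0$. These are analytic equations in one variable. If the entry time were not an isolated solution, all nearby real $\tau$ would be solutions. They would define extremals, because strict inequalities and transversal switches persist, and $s_j=w^2D_i\ge0$ on $P_i$. These extremals have $\gamma=p^*$, which contradicts uniqueness.

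Thus $\cR_\nu=\Phi_\nu(\cZ_\nu)$ is a complex analytic germ. It is stable under conjugation, so it is defined by real germs.

\emph{Step 2: $\gamma=p^*$ on the complex germ of solutions of the shooting equations.} Take a holomorphic curve of solutions, and let $\delta$ denote differentiation along it at fixed time. On each arc the field is $\sum u_jV_j$, where $\sum u_j=1$ and $H_j=h$ for the modes involved. The adjoint equation gives
\[
\frac{\diff}{\diff t}(\psi\cdot\delta x-\lambda\,\delta c)=\sum_jH_j\,\delta u_j=0 .
\]
At a junction, $\psi\cdot\delta x-\lambda\,\delta c$ jumps by $\delta\tau_\nu$ times the difference of the two Hamiltonians, which is zero. The expression vanishes at $t=0$ and equals $-\lambda\,\delta\gamma$ at $t=T$. Since $\lambda\ne0$, $\gamma$ is constant on each irreducible component of the germ.

\emph{Step 3: the null germs define a subset of $\cR_\nu$.} Inside the $\nu$-th arc, the equations of $\Sigma_\nu$ are null by Lemmas~\ref{lem:calc}(iii) and~\ref{lem:chat}. A germ on $Y_\nu$ defines a function on $\Sigma_\nu$, whose nullity at $z(t)$ therefore does not depend on how it is extended off $\Sigma_\nu$.

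Locally there is an invariant extension: a first integral of $V_j$ on a bang arc, and the extension of Lemma~\ref{lem:integrals}(ii) on a chattering arc. So nullity does not depend on $t$ either. The null germs on $Y_\nu$ form a radical ideal $J_\nu$. Let $\cN_\nu$ be its complex zero set, possibly empty. We prove by induction that
\begin{equation}\label{incl}
\cN_\nu\subset\cR_\nu .
\end{equation}

For $\nu=0$, extend the equations of $M_0$ from $\{t=0\}$ as first integrals of $W_0$. They are invariant and $0$-null, hence null by Proposition~\ref{prop:prop}(i). This gives \eqref{incl}.

At a transversal switch, Lemma~\ref{lem:integrals}(i) and Proposition~\ref{prop:prop}(iii) identify $J_\nu$ with $J_{\nu-1}$, so \eqref{incl} is preserved.

Now consider a junction with a chattering arc, and write $J^b,J^c$ and $\cN^b$ for the objects on its two sides. The germ $E$ of Lemma~\ref{lem:integrals} is invariant, because $V_\iota$ is tangent to $P_\iota$. It is null on the chattering side, hence also at the junction and on the bang side. On the bang side, every germ vanishing on $P_i$ is therefore null. In particular $\cN^b\subset\Sigma$.

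Let $a$ be a germ on $Y^c$. Its extension $\tilde a$ is invariant near the junction, since $E$ is null there. On $P_i$ it agrees with the first integral of $V_i$ defined by $\tilde a|_{Y^b}$. Proposition~\ref{prop:prop}(iii) and the Nullstellensatz give
\[
a\in J^c\iff\tilde a|_{Y^b}\in J^b\iff a\circ\mathrm{pr}=0\text{ on }\cN^b .
\]
At an entry we have $\mathrm{pr}(\cN_{\nu-1})\subset\mathrm{pr}(\cR_{\nu-1}\cap\Sigma)\subset\cR_\nu$, so the equations of $\cR_\nu$ belong to $J_\nu$. At an exit we have
\[
\cN_\nu\subset\mathrm{pr}^{-1}(\cN_{\nu-1})\subset\mathrm{pr}^{-1}(\cR_{\nu-1})=\cR_\nu .
\]
This proves \eqref{incl}.

\emph{Step 4: the endpoint.} Identify $Y_r$ with $\Sigma_r\cap\{t=T\}$. The equation of $\Sigma_r$ and the invariant extensions of the elements of $J_r$ are null at $z(T)$. They are $T$-null by Proposition~\ref{prop:prop}(i), and so are the equations of $M_T$. By \eqref{incl}, the common complex zeros of all these germs are endpoints of solutions of the shooting equations. By Step 2, $\gamma-p^*$ vanishes at these zeros. The Nullstellensatz and Lemma~\ref{lem:calc}(iv) now give \eqref{goal}.
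\end{proof}

\subsection{Computational complexity}

Each of the two relaxations of order $d$ has at most $(m+2)\binom{2n+5+2d}{2n+5}$ moments and $O(m(m+n_K))$ LMI blocks. For a fixed problem satisfying Assumption~\ref{as:reg}, accuracy $\varepsilon$ is thus reached at order $O(\log(1/\varepsilon))$, with
\[
O\big(\log^{2n+5}(1/\varepsilon)\big)
\]
moments. Under the same assumption, the hierarchy of \cite{CDH} can require order $\Omega(\varepsilon^{-1/2})$; see \S\ref{sec:switch}. This comparison is asymptotic. At a given order the new relaxation is the larger one.

\section{Trajectory extraction}\label{sec:extract}

In case (c), the first moments of the terminal measure approximate the endpoint of the optimal extremal, costate included.

\begin{corollary}
Let Assumption~\ref{as:reg}(c) hold. There is $\kappa>0$ such that, for large $d$, every feasible point of the relaxation of the extremal system with $L_T(\gamma)\le p^*$ satisfies $|L_T(z)-z(T)|\le e^{-\kappa d}$.
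\end{corollary}

\begin{proof}
The zero set in Step 4 is contained in $\{z(T)\}$. So each coordinate $b$ of $z-z(T)$ is $T$-null near $z(T)$. On the rest of the compact set where $1$ is not $T$-null, $\gamma-p^*$ has a positive lower bound. Hence $C(\gamma-p^*)\pm b\succeq_T0$ everywhere for large $C$, and $L_T(b)\approx0$. Lemma~\ref{lem:reduce} concludes.
\end{proof}

If there is no chattering arc, one integrates the state and costate backward from $L_T(z)$, always using the mode that maximizes $H_j$. Transversal switching times depend analytically on the starting point. For large $d$, this procedure therefore returns the optimal sequence of modes, with switching times accurate to $O(e^{-\kappa d})$.

\section{Extension to generic data}\label{sec:generic}

Call a relaxed arc \emph{ordinary} if it uses one mode at a time and switches finitely often. For such arcs, normality and regularity hold for almost all data.

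\begin{theorem}\label{th:generic}
Fix $f_j$, $l_j$ and $K$. Replace each $l_j$ with $l_j+\epsilon_j(t)$, where $\epsilon_j$ is a polynomial of degree at most $2n+1$. For almost every $(\epsilon_1,\dots,\epsilon_m)$ and almost every $(x_0,x_T)$, the following holds. If \eqref{ocp} is feasible and all its optimal arcs are interior and ordinary, then $\hat p_d$ converges to $p^*$ exponentially.
\end{theorem}

\begin{proof}
We show that, for almost all data, every extremal above an ordinary arc is normal and regular. Assumption~\ref{as:reg}(a) then holds. There are countably many sequences of modes, so we fix one.

If $\lambda=0$, then $\psi(T)\ne0$, and $\psi(T)\cdot\partial x(T)/\partial\tau_\nu$ is a difference of two active Hamiltonians, hence zero. So $(x_0,x_T)$ is a critical value of $(x_0,\tau)\mapsto(x_0,x(T))$. By Sard's theorem these values have measure zero.

Now scale $\lambda$ to one, and work in the space $\R^{2n+1}$ of $(t,x,\psi)$. There the fields $V_i$ do not depend on $\epsilon$. Put $\Delta_{ij}=H_i-H_j$ for $i\ne j$, so that $w_{ij}=V_i\Delta_{ij}$. The perturbation adds $\epsilon_j^{(q)}(t)-\epsilon_i^{(q)}(t)$ to $V_i^q\Delta_{ij}$. Parametric transversality gives two facts for almost every $\epsilon$.

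First, the $2n+2$ functions $V_i^q\Delta_{ij}$, $0\le q\le2n+1$, have no common zero. So $\Delta_{ij}$ has isolated zeros on each orbit of $V_i$. Second, for distinct $i,j,j'$, the sets
\[
\{\Delta_{ij}=w_{ij}=0\},\quad\{\Delta_{ij}=\Delta_{ij'}=0\},\quad\{\Delta_{ij}=0,\ t\in\{0,T\}\}
\]
are empty or manifolds of dimension $2n-1$. Let $\mathcal D$ be their union. An extremal above an ordinary arc that avoids $\mathcal D$ is regular. Indeed, a zero of $s_j$ inside an arc of mode $i\ne j$ would be a minimum, so $w_{ij}$ would vanish there.

Let $\cZ$ be the real analytic set of all $(x_0,\psi(0),\tau)$ that satisfy the switching equations. Let $\cZ'\subset\cZ$ correspond to the curves that meet $\mathcal D$. Before such a curve first meets $\mathcal D$, all its switches are transversal. So $(x_0,\psi(0))$ is obtained from a point of $\mathcal D$ by one of countably many local analytic maps. The projection of $\cZ'$ to $(x_0,\psi(0))$ therefore has measure zero in $\R^{2n}$.

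By the first fact, this projection has countable fibers on $\cZ$. Decompose $\cZ$ into countably many connected analytic manifolds. Each has dimension at most $2n$. On those of dimension $2n$, the projection has full rank almost everywhere, so $\cZ'$ has measure zero in them. Consequently the image of $\cZ'$ under the analytic map $(x_0,\psi(0),\tau)\mapsto(x_0,x(T))$ has measure zero.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Transversal switches}\label{sec:switch}

This example separates the two hierarchies. Take $T=3$, $X=[-2,2]$, $g_\partial=4-x^2$, $x_0=0$, $x_T=1$, and
\[
(f_1,f_2,f_3)=(0,0,1),\qquad(l_1,l_2,l_3)=(t-1,\,1-t,\,-2t).
\]
Mode 3 must be used for one unit of time, and $l_3-\min(l_1,l_2)$ is strictly decreasing. So the unique optimal solution uses modes $1,2,3$ on $[0,1]$, $[1,2]$, $[2,3]$.

The costate is constant, and the switch at $t=2$ forces $\psi=-3\lambda$. Hence $\lambda>0$ and $(H_1,H_2,H_3)=\lambda(1-t,\,t-1,\,2t-3)$. Assumption~\ref{as:reg}(a) holds, so $\hat p_d$ converges exponentially.

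\begin{proposition}
For this problem, the hierarchy of \cite{CDH} satisfies
\[
p^*-p_d^*\ge\frac{\pi^2}{4(2d+3)^2}.
\]
\end{proposition}

\begin{proof}
Let $\varphi=(-1)^d\operatorname{sign}\mathsf U_{2d+2}$, where $\mathsf U$ denotes the Chebyshev polynomials of the second kind. It is classical that $\varphi$ is orthogonal on $[-1,1]$ to all polynomials of degree less than $2d+2$.

Multiply the optimal measures $\mu_1$ and $\mu_2$ by $1+\varphi(t-1)\ge0$. Their sum keeps its moments up to degree $2d$. Since $f_1=f_2$, the new measures are feasible at order $d$. The cost decreases by
\begin{align*}
\int_{-1}^1|s|\varphi(s)\,\diff s&=(-1)^d\int_0^{\pi/2}\sin(2y)\operatorname{sign}\sin((2d+3)y)\,\diff y\\
&=\frac12\Big(\sec\frac{\pi}{2d+3}-1\Big),
\end{align*}
as one finds by integrating between the points $y=i\pi/(2d+3)$. Finally, $\sec y-1\ge y^2/2$.
\end{proof}

\subsection{Chattering}

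Consider a fixed-endpoint variant of the first example of \cite{CDH}. Take $f_1=-1$, $f_2=1$, $l_1=l_2=x^2$, $X=[-1,1]$, $g_\partial=1-x^2$, $T=2$ and $x_0=x_T=1/2$. The unique optimal arc is $x(t)=\max(|t-1|-1/2,\,0)$, which chatters on $[1/2,3/2]$.

On this interval $\psi=0$, so $\lambda>0$. The equation $\dot\psi=2\lambda x$ then determines the extremal, with $\psi<0$ before the interval and $\psi>0$ after it. Here $w_{12}=-4\lambda x$, so $V_1w_{12}=4\lambda$ and $V_2w_{12}=-4\lambda$. Assumption~\ref{as:reg}(b) holds. The bounds $\hat p_d$ converge exponentially, although no switching signal attains the optimum.

\end{document}
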